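# Model Information Required by Linear Data-Driven Learning: A Square-Root Law Up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper asks how much must be known about a plant before an iteration-invariant linear learning law can be chosen for it. Consider all $p\times p$ data transfer matrices with singular values in $[1/\kappa,1]$, and allow laws of arbitrary memory. For every $\kappa\ge2$, we show that $O(\min\{p,\sqrt{p\log\kappa}\})$ bits about the plant suffice to select a finite-dimensional law that tracks every target and is robustly $k$-superstable. For $\kappa\ge p^3$ and large $p$, this number of bits is necessary, up to a factor $O(\log^{18}p)$, even for disturbance-free convergence. P-type laws need at least $p/2$ bits for every $\kappa>1$, so memory can replace most of the model information when $\kappa$ is polynomial in $p$. The proofs rest on an exact path criterion for robust learning and on a large-deviation bound for the signs of correlated Gaussian determinants. The upper bound is an existence result and does not bound the memory or the convergence rate.

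**Index Terms—** Data-driven learning, iterative learning control, model information, random determinants, robust stability.

## I. Introduction

Iterative learning control (ILC) improves the input of a repeated task by using the errors of earlier trials [2]. Its appeal is that a rough model of the plant is often enough. How rough that model can be is a basic question, particularly for plants with many inputs and outputs.

Meng [1] placed data-driven learning in a Kalman state-space framework along the iteration axis. He designed linear laws based on an extended state observer (ESO), and introduced robust $k$-stability and $k$-superstability to describe their response to iteration-varying uncertainties. His final design is called model-free, because the nominal model is replaced by a matrix that the designer constructs. However, its guarantee [1, Theorem 7] assumes a spectral radius condition involving the true plant. Some information is therefore still needed to choose that matrix. We determine how much, up to logarithmic factors, when any linear observer or controller may be used.

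Several lines of work are close to this problem. Integral control requires the sign of a steady-state determinant to be known [3]. Mårtensson [4] showed that finitely many static gains suffice to make every invertible matrix Hurwitz. Finite controller coverings underlie multiple-model adaptive control [5]. Their size has been bounded for a class of uncertain dynamic plants by Fu [6], and for suboptimal scalar regulation by Preiss and Sukhatme [7]. Zeng, Ozay, and Sznaier [8] recently showed that dynamic state feedback can stabilize some families that static feedback cannot. To our knowledge, the growth rate of the covering number has not been determined for uncertain gain matrices and linear laws of unrestricted order.

The problem also involves random matrices. A real Gaussian matrix or pencil of order $p$ has on the order of $\sqrt p$ real eigenvalues [9]. For even $p$, a Gaussian matrix has none with probability $e^{-\Theta(\sqrt p)}$ [10]. The latter result and its counterparts for pencils [11] use exact Pfaffian formulas. A general learning law produces an arbitrary curve of matrices, to which these formulas do not apply.

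Let $b(p,m,\kappa)$ be the base-two logarithm of the smallest number of iteration-invariant linear laws that together handle all $p\times m$ plants with singular values in $[1/\kappa,1]$. We obtain the following results.

1. A compact set of plants can be learned by one such law if and only if a certain real matrix path avoids singularity for all of them. Robust $k$-stability of any prescribed order can then be achieved as well (Theorem 1).

2. The required information satisfies
$$
\frac{\min\{p,\sqrt{p\log\kappa}\}}{\log^{18}p}\;\le\; b(p,m,\kappa)\;\le\; C\min\{p,\sqrt{p\log\kappa}\}+C\log m. \tag{1}
$$
The upper bound holds for $\kappa\ge2$ (Theorem 2). The lower bound holds for $\kappa\ge p^3$ and sufficiently large $p$ (Theorem 4).

3. For square plants and any $\kappa>1$, P-type laws need at least $p/2$ bits (Proposition 1). When $\kappa$ is polynomial in $p$, higher-order laws need only $O(\sqrt{p\log p})$ bits, far less than one bit per output.

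Section II formulates the problem, and Section III gives the path criterion. Sections IV and V prove the two sides of (1). Section VI treats ILC, P-type laws, and an example. Section VII concludes.

*Notations:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $X^+$ for the pseudoinverse, and $\mathbf e_i$ for a coordinate vector. Also, $\Delta f_k=f_{k+1}-f_k$. A Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. Projectors are orthogonal, and logarithms are natural unless indicated. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## II. Problem Statement

### A. Plants and Learning Laws

As in [1], the plant and its tracking error are
$$
Y_k=PU_k+N_k,\qquad E_k=Y_d-Y_k,\qquad k\ge0, \tag{2}
$$
where $P\in\mathbb R^{p\times m}$, $m\ge p$, and $N_k$ is an unknown uncertainty. Let $\mathcal P_\kappa$ be the set of matrices $P$ whose $p$ singular values lie in $[1/\kappa,1]$.

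A *linear learning law* has the form
$$
U_k=\sum_{j=1}^{k}K_jE_{k-j}, \tag{3}
$$
with arbitrary real matrices $K_1,K_2,\dots$. Every finite-dimensional law
$$
\xi_{k+1}=A_c\xi_k+B_cE_k,\qquad U_k=C_c\xi_k \tag{4}
$$
has this form when $\xi_0=0$. This includes the P-type law $U_{k+1}=U_k+KE_k$ and all ESO-based laws of [1].

**Definition 1.** A law *learns* $P$ if, for $N_k\equiv0$ and every $Y_d$, the input $U_k$ of (2)–(3) converges and $E_k\to0$.

**Definition 2.** Let $r\ge1$. The law (4) is *robustly $k$-stable of order $r$* on a set $\mathcal P$ if there are $\gamma>0$ and $\lambda\in(0,1)$ such that
$$
\|E_k\|\le\gamma\lambda^k\beta_0+\gamma\sum_{j=0}^{k-r}\lambda^{k-r-j}\|\Delta^rN_j\| \tag{5}
$$
for all $P\in\mathcal P$ and all $\xi_0$, $Y_d$, and $(N_k)$. Here $\beta_0=\|\xi_0\|+\|Y_d\|+\sum_{j<r}\|N_j\|$.

The cases $r=1$ and $r=2$ imply the robust $k$-stability and $k$-superstability of [1, Definitions 1 and 2].

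### B. Model Information Problem

**Problem Statement.** Determine $b(p,m,\kappa)$, the base-two logarithm of the smallest size of a collection of laws such that each $P\in\mathcal P_\kappa$ is learned by at least one of them.

Equivalently, $\lceil b\rceil$ is the least number of yes-or-no questions about $P$ after which a designer can always name a successful law.

**Remark 1.** Our lower bound uses only Definition 1 and allows infinite memory. Our upper bound delivers finite-dimensional laws satisfying Definition 2. Laws that change their gains online are outside (3).

## III. State-Space Design From Learning Paths

We first show that the dynamics of a law can be replaced by a real geometric object.

**Definition 3.** A *learning path* is a continuous map $t\mapsto(D(t),R(t))\in\mathbb R^{p\times p}\times\mathbb R^{m\times p}$ on $[0,1]$ with $R(0)=0$ and $D(1)=0$. It *admits* $P$ if
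$$
\det\big(D(t)+PR(t)\big)\ne0,\qquad\forall t\in[0,1]. \tag{6}
$$

**Lemma 1.** For each law (3), there is a learning path that admits every plant learned by the law.

*Proof:* Define the formal power series
$$
K(z)=\sum_{j\ge1}K_jz^j,\qquad D_P=(I+PK)^{-1},\qquad R_P=KD_P.
$$
When $N_k\equiv0$,
$$
(1-z)\sum_kE_kz^k=D_P(z)Y_d,\qquad (1-z)\sum_kU_kz^k=R_P(z)Y_d .
$$
If the law learns $P$, both series converge at $z=1$. By Abel's theorem, $D_P$ and $R_P$ are continuous on $[0,1]$, with $D_P(1)=0$ and $R_P(0)=0$.

Fix one learned plant $P_*$; if there is none, the claim is trivial. For any learned plant $P$,
$$
(D_{P_*}+PR_{P_*})(D_P+P_*R_P)=(I+PK)D_{P_*}(I+P_*K)D_P=I.
$$
This formal identity holds on $[0,1)$ by absolute convergence, and at $1$ by continuity. Hence $(D_{P_*},R_{P_*})$ admits $P$. ∎

**Theorem 1.** For a nonempty compact set $\mathcal P\subset\mathbb R^{p\times m}$, the following are equivalent:

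1. one linear learning law learns every $P\in\mathcal P$;
2. one learning path admits every $P\in\mathcal P$;
3. for each $r\ge1$, some law (4) learns every $P\in\mathcal P$ and is robustly $k$-stable of order $r$ on $\mathcal P$.

*Proof:* Lemma 1 gives 1)⇒2), and 3)⇒1) is immediate.

"2)⇒3):" By compactness, (6) survives small uniform perturbations of the path. Bernstein approximation preserves endpoint values, so we may take $D$ and $R$ to be polynomials. After replacing $t$ by $1-(1-t)^r$, the polynomial $D$ is divisible by $(1-t)^r$. Right multiplication by $D(0)^{-1}$ gives $D(0)=I$. By compactness again, (6) holds for all $P\in\mathcal P$ and all $t$ in an open complex neighborhood $\mathcal O$ of $[0,1]$.

For $0<\rho<1$, let $\phi_\rho(z)=\log(1-\rho z)/\log(1-\rho)$. On $|z|\le1$,
$$
-\frac{\log2}{|\log(1-\rho)|}\le\operatorname{Re}\phi_\rho\le1,\qquad |\operatorname{Im}\phi_\rho|\le\frac{\pi/2}{|\log(1-\rho)|}.
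$$
Take $\rho$ close to $1$, truncate the Taylor series at a high degree, and divide by the value at $1$. This yields a real polynomial $\phi$ that maps the closed unit disk into $\mathcal O$, with $\phi(0)=0$ and $\phi(1)=1$.

Set $\mathsf D=D\circ\phi$ and $\mathsf R=R\circ\phi$. With $z$ acting as the one-iteration delay, use the law
$$
\mathsf D(z)\eta_k=E_k,\qquad U_k=\mathsf R(z)\eta_k. \tag{7}
$$
Since $\mathsf D(0)=I$ and $\mathsf R(0)=0$, it has the form (4), with finitely many past values of $\eta$ as its state. The closed loop is
$$
(\mathsf D+P\mathsf R)(z)\,\eta_k=Y_d-N_k .
$$
The determinant of $\mathsf D+P\mathsf R$ has no zero in $|z|\le1$. This recursion is therefore exponentially stable, uniformly on $\mathcal P$.

For $k\ge r$, the sequence $(1-z)^r\eta_k$ obeys the same recursion with input $-\Delta^rN_{k-r}$. Since $(1-z)^r$ divides $\mathsf D$, the error is a finite linear combination of delayed values of this sequence. This gives (5). If $N_k\equiv0$, then $\eta_k$ and $U_k$ converge, so the law also learns $P$. ∎

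**Remark 2.** Mapping the disk into a thin domain is the idea behind the classical solution of the gain margin problem [12]. Here it allows an arbitrary continuous matrix path to be realized, so a law may use different gain matrices on different time scales.

## IV. Robust Design With Little Model Information

We construct random paths that admit each fixed plant with a sufficiently large probability. A sampling argument then covers all plants at once.

### A. Random Learning Paths

The first construction is the familiar one of closing the loops in sequence.

**Lemma 2.** There is a random polygonal learning path with $p$ edges that admits each full-row-rank $P$ with probability $2^{-p}$.

*Proof:* Let $g_1,\dots,g_p\in\mathbb R^m$ be independent Gaussian vectors. For $0\le j\le p$, take the vertex
$$
D_j=[0,\dots,0,\mathbf e_{j+1},\dots,\mathbf e_p],\qquad R_j=[g_1,\dots,g_j,0,\dots,0].
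$$
Only one column changes on each edge, so the determinant in (6) is affine there. Put $f_j=\det(D_j+PR_j)$, so that $f_0=1$. Given $g_1,\dots,g_{j-1}$ with $f_{j-1}>0$, the number $f_j$ is a nonzero linear function of $g_j$. It is positive with probability $1/2$. ∎

The second construction closes all loops together. It changes a single column from time to time to keep the determinant away from zero.

**Lemma 3.** Let $p\ge2$, $\kappa\ge2$, and $V=\sqrt{p(2+\log\kappa)}$. There is a random polygonal learning path with at most $CV$ edges that admits each $P\in\mathcal P_\kappa$ with probability at least $e^{-CV}$.

*Proof:* *Step i): Construction.* Introduce the coordinates
$$
x=\log\frac t{1-t},\qquad u=\int_{-\infty}^x\mu,\qquad \mu(x)=\frac{e^{-\operatorname{dist}(x,[0,\log\kappa])}}{2+\log\kappa}.
$$
The map $t\mapsto u$ is an increasing homeomorphism of $[0,1]$. Let $J=\lceil C_1V\rceil$, with $C_1$ fixed below. Choose uniformly a partition of the $u$-interval that is obtained by repeated bisection and has at most $J$ pieces. There are at most $4^J$ such partitions.

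Draw Gaussian matrices $A_1\in\mathbb R^{p\times(p-1)}$ and $A_2\in\mathbb R^{m\times(p-1)}$. For each piece $I$, draw independent Gaussian vectors $a_I\in\mathbb R^p$ and $b_I\in\mathbb R^m$. On that piece, put
$$
D=(1-t)[A_1,a_I],\qquad R=t[A_2,b_I].
$$
At each junction, insert an edge that interpolates the last columns while $t$ stays fixed. The determinant is affine on these inserted edges. It thus suffices that it have one strict sign on all the pieces.

*Step ii): A curve on the sphere.* Fix $P\in\mathcal P_\kappa$. By orthogonal invariance, assume $P=[\operatorname{diag}(\sigma_i),0]$, and retain only the first $p$ rows of $A_2$ and $b_I$. Let $\Theta(x)=\operatorname{diag}(\theta_i)$, where $\tan\theta_i=e^x\sigma_i$. After positive row scalings, $D+PR$ becomes
$$
[X,\ \cos\Theta\,a_I+\sin\Theta\,b_I],\qquad X=\cos\Theta\,A_1+\sin\Theta\,A_2.
$$
Rank-deficient $p\times(p-1)$ matrices have codimension two. Hence, almost surely, $X$ has full rank for all $t\in[0,1]$. Let $\nu$ be the normalized cofactor vector of $X$, which is a unit normal to its columns. The determinant has the sign of
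$$
\langle v,(a_I,b_I)\rangle,\qquad v=(\cos\Theta\,\nu,\ \sin\Theta\,\nu),\qquad\|v\|=1.
$$

Let a dot denote $d/dx$, and put $\omega=\|\dot\Theta\|_F$. At fixed $x$, the matrices $X$ and $Z=-\sin\Theta\,A_1+\cos\Theta\,A_2$ are independent and Gaussian, and $\dot X=\dot\Theta Z$. Differentiating $X^{\mathrm T}\nu=0$ gives
$$
\|\dot\nu\|^2=\|\dot\Theta\nu\|^2\,g^{\mathrm T}(X^{\mathrm T}X)^{-1}g,
$$
where $g=Z^{\mathrm T}\dot\Theta\nu/\|\dot\Theta\nu\|$ is Gaussian and independent of $X$. The vector $\nu$ is uniform on the sphere and independent of $X^{\mathrm T}X$. The last factor is distributed as a ratio $\chi^2_{p-1}/\chi^2_2$ of independent variables.

We have $\mathbb E\|\dot\Theta\nu\|^2=\omega^2/p$ and $\mathbb E(\chi_2^2)^{-3/4}<\infty$. Together with $\|\dot v\|\le\|\dot\nu\|+\|\dot\Theta\nu\|$, these give
$$
\mathbb E\|\dot v\|^{3/2}\le C\omega^{3/2}.
$$
Since $\dot\theta_i=1/(2\cosh(x+\log\sigma_i))$,
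$$
\int\omega^2dx=p/2,\qquad \omega\le\sqrt p\,e^{-\operatorname{dist}(x,[0,\log\kappa])}.
$$
Thus $\int_0^1(\omega/\mu)^2du=\int(\omega^2/\mu)\,dx\le3V^2$. By Jensen's and Markov's inequalities, with probability at least $1/2$,
$$
\int_0^1\Big\|\frac{dv}{du}\Big\|^{3/2}du\le CV^{3/2}. \tag{8}
$$

*Step iii): Probability of success.* Assume (8). Call a dyadic interval *long* if $v$ has arc length greater than $1/10$ on it. By Hölder's inequality, a long interval of size $2^{-j}$ contributes at least $c2^{j/2}$ to (8). The number of long intervals is therefore at most
$$
\sum_{j\ge0}\min\{2^j,\ CV^{3/2}2^{-j/2}\}\le CV.
$$
For a suitable $C_1$, bisecting all long intervals produces at most $J$ pieces. Step i) selects this partition with probability at least $4^{-J}$.

On each of its pieces, $\langle v,(a_I,b_I)\rangle$ starts above $1$ with probability greater than $0.15$. Its expected total variation on the piece is at most $\sqrt{2/\pi}/10<0.08$. It therefore stays positive with probability at least $1/16$. These events are conditionally independent, so the path admits $P$ with probability at least $\tfrac12\,64^{-J}$. ∎

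### B. A Finite Collection of Laws

**Theorem 2.** Let $m\ge p\ge1$, $\kappa\ge2$, and $r\ge1$. Then $\mathcal P_\kappa$ is a union of at most
$$
2^{\,C\min\{p,\sqrt{p\log\kappa}\}+C\log m}
$$
compact sets. On each of them, one law (4) learns every plant and is robustly $k$-stable of order $r$. In particular, the upper bound in (1) holds.

*Proof:* Use Lemma 2 if $p=1$ or $\log\kappa\ge p$, and Lemma 3 otherwise. We obtain a random polygonal path with at most $Cp$ edges that admits each $P\in\mathcal P_\kappa$ with probability at least
$$
\vartheta=\exp\big(-C\min\{p,\sqrt{p\log\kappa}\}\big).
$$

Let $\mathcal F_P$ be the semialgebraic set of such polygons that admit $P$. Membership is decided by computing the determinant polynomial on each edge and applying Sturm's theorem. This takes at most $(2m)^C$ arithmetic operations and comparisons.

A family with $n$ real parameters and a membership test of $\tau$ such operations has Vapnik–Chervonenkis (VC) dimension $O(n\tau)$ [13]. Hence $\{\mathcal F_P\}$ has VC dimension $d\le(2m)^C$. By the $\varepsilon$-net theorem [14], some collection of at most $C(d/\vartheta)\log(2/\vartheta)$ paths meets every $\mathcal F_P$ of probability at least $\vartheta$.

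For the $j$th of these paths, put $h_j(P)=\min_t|\det(D_j(t)+PR_j(t))|$. The continuous function $\max_jh_j$ has a positive minimum $h_0$ on $\mathcal P_\kappa$. Apply Theorem 1 to the nonempty compact sets $\{P\in\mathcal P_\kappa:h_j(P)\ge h_0\}$. ∎

**Remark 3.** Some dependence on $m$ is necessary. With fewer than $m/p$ paths, there is a unit vector orthogonal to all columns of all the matrices $R(1)$. A plant with orthonormal rows, one of which is this vector, is admitted by none of the paths. Thus $b\ge\log_2(m/p)$.

## V. Limits of Model-Free Design

A learning path that admits some plant defines a curve of $p$-dimensional subspaces. We will find many well-separated points on any such curve. For a random plant, the determinant in (6) is then unlikely to have the same sign at all of them.

Throughout this section, $p$ exceeds a sufficiently large absolute constant, and
$$
\ell=\log p,\qquad \epsilon=\ell^{-2}.
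$$
Besides Azuma's inequality and standard tail bounds for Gaussian quadratic forms, we use the following facts.

- **(F1)** The singular values of an $h\times d$ Gaussian matrix, $h\le d$, lie in $[\sqrt d-\sqrt h-\tau,\sqrt d+\sqrt h+\tau]$ except with probability $2e^{-\tau^2/2}$ [15]. If $h=d$, the smallest is below $\tau/\sqrt d$ with probability at most $2.35\tau$ [16].
- **(F2)** If a set has Gaussian measure at least $1/2$, its Euclidean $\tau$-neighborhood has measure at least $1-e^{-\tau^2/2}$ [17].
- **(F3)** A polynomial $Q$ of degree at most four in a Gaussian vector satisfies $(\mathbb EQ^2)^{1/2}\le C\,\mathbb E|Q|$ [18].
- **(F4)** If a $d_1\times d_2$ matrix $Z$ is linear in a Gaussian vector, then $\Pr\{\|Z\|\ge\tau\}\le(d_1+d_2)e^{-\tau^2/(2v)}$, where $v=\max\{\|\mathbb EZZ^{\mathrm T}\|,\|\mathbb EZ^{\mathrm T}Z\|\}$ [19].
- **(F5)** Let a symmetric $d\times d$ martingale start at zero, have increments $\preceq aI$, and have predictable quadratic variation of norm at most $v$. Its largest eigenvalue reaches $\tau$ with probability at most $d\exp(-\tau^2/(2v+2a\tau/3))$ [20].
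- **(F6)** Let projectors satisfy $\sum_i\Pi_i\preceq\lambda I$, $\lambda\ge1$, and let $G$ be Gaussian. If the event $\mathcal E_i$ depends only on $G\Pi_i$, then $\Pr(\bigcap_i\mathcal E_i)\le\prod_i\Pr(\mathcal E_i)^{1/\lambda}$. This is the Gaussian Brascamp–Lieb inequality [21, Theorem 1].

### A. Signs of Correlated Determinants

Consider at most $p$ distinct $d$-dimensional subspaces $L_i\subset\mathbb R^{2p}$, with projectors $\Pi_i$ and orthonormal bases $B_i$. Define
$$
s_{ij}=\frac{\operatorname{tr}(\Pi_i\Pi_j)}d,\qquad q_{ij}=\frac{s_{ij}}{d(1-s_{ij})}.
$$
Then $\|\Pi_i\Pi_j\|_F^2=ds_{ij}$ and $\|\Pi_i-\Pi_j\|_F^2=2d(1-s_{ij})$. Call the family *$\gamma$-spread* if
$$
\Big\|\sum_i\Pi_i\Big\|\le\gamma d,\qquad \max_i\sum_{j\ne i}q_{ij}\le\gamma\ell^{-8}.
$$
The normalization is chosen so that neither bound deteriorates much when all subspaces are cut by the same random hyperplanes.

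**Lemma 4.** Let $\ell^8\le d\le p$, and let the family be $\gamma$-spread with $2\le\gamma\le3$. Put $d'=\lceil d/2\rceil$, and let $G$ be a $(d-d')\times2p$ Gaussian matrix. Use primes for the family $L_i'=L_i\cap\ker G$. With probability at least $1/2$, for all $i$ and all $j\ne i$,
$$
\sigma_{\min}(GB_i)\ge\frac{\sqrt d}4,\qquad q_{ij}'\le(1+\epsilon)q_{ij},\qquad \Big\|\sum_i\Pi_i'\Big\|\le(1+\epsilon)\gamma d'. \tag{9}
$$

*Proof:* By (F1), the first inequality holds for all $i$ with probability $1-o(1)$. For the other two, reveal the rows of $G$ one at a time. In this proof, $\Pi_i$ denotes the current projector, and $n$ its rank, with $d'<n\le d$. The next row $g$ replaces $\Pi_i$ by
$$
\Pi_i-a_ia_i^{\mathrm T},\qquad a_i=\Pi_ig/\|\Pi_ig\|.
$$
Expectations are conditional on the earlier rows.

*Step i): One pair and one row.* Let $s$ and $q$ be the current values for a pair $i\ne j$. If $s=0$, it stays zero, so assume $0<s<1$. Put
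$$
x=\Pi_ig,\quad y=\Pi_jg,\quad \alpha_i=\|\Pi_ja_i\|^2,\quad\alpha_j=\|\Pi_ia_j\|^2,\quad\beta=\langle a_i,a_j\rangle^2.
$$
The next value $s^+$ satisfies $(n-1)s^+=ns-\alpha_i-\alpha_j+\beta$. Equivalently,
$$
s^+=s-\frac{s(1-s)-\zeta}{n-1},\qquad \zeta=(s-\alpha_i)+(s-\alpha_j)+(\beta-s^2). \tag{10}
$$

Let $\mathcal G$ be the event that

- $\|x\|^2/n$ and $\|y\|^2/n$ are within $\ell^{-3}$ of $1$;
- $\|\Pi_jx\|^2$, $\|\Pi_iy\|^2$, and $\|x-y\|^2$ are at most $C\ell$ times their means, which are $ns$, $ns$, and $2n(1-s)$.

Since $n\ge\ell^8/2$, we have $\Pr(\mathcal G^c)\le p^{-4}$. Observe that
$$
\beta\le\min\{\alpha_i,\alpha_j\},\qquad 1-\beta\le\|x-y\|^2/\|x\|^2.
$$
On $\mathcal G$, the numbers $\alpha_i,\alpha_j,\beta$ are thus at most $C\ell s$, and their differences from $1$ are at most $C\ell(1-s)$. Consequently,
$$
|\zeta|\le C\ell\,s(1-s)\quad\text{on }\mathcal G. \tag{11}
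$$

Wick's formula gives
$$
\mathbb E\langle x,y\rangle^2=n^2s^2+ns+\operatorname{tr}\big((\Pi_i\Pi_j)^2\big)\le n^2s^2+2ns
$$
and $\mathbb E\|x\|^2\|y\|^2=n^2+2ns$. Hence
$$
\mathbb E\big[\|x\|^2\|y\|^2-\langle x,y\rangle^2\big]\ge n^2(1-s^2).
$$
Each of $\alpha_i$, $1-\alpha_i$, $\beta$, and $1-\beta$ is a nonnegative polynomial of degree at most four, divided by $\|x\|^2$ or $\|x\|^2\|y\|^2$. By (F3) and the Cauchy–Schwarz inequality, conditioning on $\mathcal G$ changes the mean of each numerator by a factor $1+O(p^{-2})$. Therefore
$$
\begin{aligned}
\mathbb E[\alpha_i\mid\mathcal G]&=(1+O(\ell^{-3}))s, & \mathbb E[\beta\mid\mathcal G]&\le(1+C\ell^{-3})(s^2+2s/n),\\
\mathbb E[1-\alpha_i\mid\mathcal G]&=(1+O(\ell^{-3}))(1-s), & \mathbb E[1-\beta\mid\mathcal G]&\ge(1-C\ell^{-3})(1-s^2).
\end{aligned}
$$
The same estimates hold for $\alpha_j$. Using the first line if $s\le1/2$, and the second otherwise, we obtain
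$$
\mathbb E[\zeta\mid\mathcal G]\le C\ell^{-3}s(1-s). \tag{12}
$$

*Step ii): All pairs and all rows.* On $\mathcal G$, (10) and (11) give $0<s^+<1$ and
$$
\log\frac{q^+}{q}=\log\frac{s^+}{s}-\log\frac{1-s^+}{1-s}+\log\frac n{n-1}
=\frac{\zeta}{(n-1)s(1-s)}+O\Big(\frac{\ell^2}{n^2}\Big).
$$
Replace this increment by zero from the first failure of $\mathcal G$ onward. The resulting increments have magnitude at most $C\ell/d$. By (12), their conditional means are at most $C\ell^{-3}/d$. Azuma's inequality bounds their sum by
$$
C\ell^{-3}+C\ell\sqrt{\ell/d}\le C\ell^{-5/2}\le\log(1+\epsilon),
$$
except with probability $p^{-3}$. A union bound over pairs and rows proves the second inequality of (9) with probability $1-o(1)$.

*Step iii): The sum of projectors.* Write $S_n=\sum_i\Pi_i$ and $\Xi=\sum_ia_ia_i^{\mathrm T}$. Since $\mathbb E\Xi=S_n/n$, the sequence $S_n/n$ is a martingale as $n$ decreases. Its increments are
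$$
\frac{\mathbb E\Xi-\Xi}{n-1}\preceq\frac CdI .
$$

Let $Z=[\Pi_1g,\Pi_2g,\dots]$. Then $\mathbb EZZ^{\mathrm T}=S_n$, and $\mathbb EZ^{\mathrm T}Z$ has entries $\operatorname{tr}(\Pi_i\Pi_j)\ge0$. Both $S_n$ and these entries decrease under cutting. Bounding the second matrix by its largest row sum, we find that both matrices have norm at most $4\ell^{-8}d^2$.

By (F4) and the concentration of $\|\Pi_ig\|^2$, we have $\|\Xi\|\le2\|Z\|^2/n\le C\ell^{-7}d$ except with probability $p^{-3}$. Moreover, $\Xi^2\preceq\|\Xi\|\,\Xi$, $\|\Xi\|\le p$, and $\|\mathbb E\Xi\|\le6$. It follows that $\|\mathbb E\Xi^2\|\le C\ell^{-7}d$.

The predictable quadratic variation thus has norm at most $C\ell^{-7}$. By (F5), $S_{d'}/d'\preceq S_d/d+\epsilon I$ except with probability $2pe^{-c\ell^3}$. ∎

A success probability of $1/2$ is not enough for our purpose. We make the failure probability exponentially small by discarding a few subspaces.

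**Lemma 5.** In the setting of Lemma 4, let $\tau>0$. With probability at least $1-e^{-\tau^2/2}$, the family $(L_i')$ becomes $(1+130\epsilon)\gamma$-spread after at most $3\tau^2/\epsilon^2$ members are removed.

*Proof:* By (F2), with the stated probability there is a matrix $G^*$ satisfying (9) with $\|G-G^*\|_F\le\tau$. Use stars for the subspaces cut by $G^*$. Since
$$
\sum_i\|(G-G^*)B_i\|_F^2\le\Big\|\sum_i\Pi_i\Big\|\tau^2\le3d\tau^2,
$$
at most $3\tau^2/\epsilon^2$ indices have $\|(G-G^*)B_i\|_F>\epsilon\sqrt d$. Remove them.

For a remaining index, every $X$ on the segment from $G^*B_i$ to $GB_i$ has $\sigma_{\min}(X)\ge\sqrt d/5$. The derivative of the kernel projector $I-X^+X$ has Frobenius norm at most $2\|X^+\|\|\dot X\|_F$. Thus $F_i=\Pi_i'-\Pi_i^*$ satisfies
$$
\|F_i\|_F\le10\epsilon,\qquad F_i=\Pi_iF_i\Pi_i .
$$
In particular, $F_i\preceq10\epsilon\Pi_i$. The sum of the remaining projectors therefore has norm at most $(1+21\epsilon)\gamma d'$. Also,
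$$
\|\Pi_i'\Pi_j'\|_F\le\|\Pi_i^*\Pi_j^*\|_F+20\epsilon\|\Pi_i\Pi_j\|_F,\qquad
\|\Pi_i'-\Pi_j'\|_F\ge\|\Pi_i^*-\Pi_j^*\|_F-20\epsilon. \tag{13}
$$

Put $\bar q=(1+\epsilon)q_{ij}$ and $\bar s=d'\bar q/(1+d'\bar q)$. Then
$$
s_{ij}^*\le\bar s,\qquad ds_{ij}\le4d'\bar s,\qquad d'(1-\bar s)=(1/d'+\bar q)^{-1}\ge1.
$$
Hence (13) gives $s_{ij}'\le(1+40\epsilon)^2\bar s$ and $1-s_{ij}'\ge(1-20\epsilon)^2(1-\bar s)$. Taking the ratio yields $q_{ij}'\le(1+130\epsilon)q_{ij}$. ∎

**Theorem 3.** Let $p$ be sufficiently large and $M\le p$. Let $W_1,\dots,W_M\in\mathbb R^{2p\times p}$ have full column rank, and suppose that the projectors onto their ranges satisfy
$$
\sum_{j\ne i}\|\Pi_i-\Pi_j\|_F^{-2}\le\ell^{-8},\qquad\forall i. \tag{14}
$$
Then a Gaussian matrix $A\in\mathbb R^{p\times2p}$ satisfies
$$
\Pr\{\det(AW_i)>0\ \ \forall i\}\le3\ell\exp\Big(-\frac M{9\ell^8}\Big).
$$

*Proof:* The ranges form a $2$-spread family. Reveal the rows of $A$ in successive batches, and apply Lemma 5 with $\tau^2=M/\ell^6$ until the dimension $d$ falls below $\ell^8$. At each stage, retain the lexicographically first largest subfamily with the asserted spread. This choice depends only on the revealed rows.

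There are at most $2\ell$ stages, and $2(1+130\epsilon)^{2\ell}\le3$. Except with probability $2\ell e^{-M/(2\ell^6)}$, at most $6M/\ell\le M/2$ members are removed in total. The final projectors then have a sum of norm at most $3\ell^8$.

Let $G$ consist of the $d$ unrevealed rows, and let $B_i'$ be an orthonormal basis of a surviving subspace. Completing $B_i'$ to a basis of the range of $W_i$ gives a block triangular matrix, so
$$
\det(AW_i)=c_i\det(GB_i'),
$$
where $c_i$ depends only on the revealed rows and is almost surely nonzero. Each required sign thus has conditional probability $1/2$. By (F6), all of them occur with conditional probability at most $2^{-M/(6\ell^8)}$. Adding the two probabilities proves the bound. ∎

### B. Random Plants With Many Scales

We now find points satisfying (14) on an arbitrary learning path.

**Lemma 6.** Let $W(t)\in\mathbb R^{2p\times p}$, $t\in[0,1]$, be continuous and of full column rank. Suppose that its range projectors include $Q_1,\dots,Q_J$, $J\ge2$, with
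$$
\|Q_a-Q_b\|_F^2\ge w|a-b|,\qquad w\ge\ell^{11}.
$$
For a Gaussian $A\in\mathbb R^{p\times2p}$,
$$
\Pr\{\det(AW(t))\ne0\ \ \forall t\}\le6\ell\exp\Big(-\frac{J\sqrt w}{63\ell^{12}}\Big).
$$

*Proof:* For each $a$ and each integer $1\le i\le\sqrt w/(6\ell^4)$, continuity gives a projector on the path at Frobenius distance exactly $2i\ell^4$ from $Q_a$. The number of these points satisfies $J\sqrt w/(7\ell^4)\le M\le p$, where the upper bound uses $w(J-1)\le2p$.

Points with the same $a$ are at distance at least $2|i-i'|\ell^4$. Points with $a\ne b$ are at distance at least $\sqrt{w|a-b|}/3$. The sum in (14) is therefore at most
$$
\frac{\pi^2}{12\ell^8}+\frac{3(1+\ell)}{\ell^4\sqrt w}\le\ell^{-8}.
$$
A determinant that never vanishes has the same sign at all these points. Apply Theorem 3 to each of the two signs. ∎

The endpoints of a learning path already provide $J=2$ and $w=2p$. To obtain more points, we give the plant many different scales. The next lemma prevents a path from aligning itself with most of them.

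**Lemma 7.** For $1\le j\le p$, fix $V_j\in\mathbb R^{p\times j}$ with orthonormal columns. Let $G$ be a $p\times p$ Gaussian matrix, and let $G_{[j]}$ consist of its first $j$ rows. There is an absolute constant $c_0$ such that, with probability at least $1-e^{-p}$, at least $p/2$ indices satisfy
$$
\|(G_{[j]}V_j)^{-1}\|\le p^{c_0}. \tag{15}
$$

*Proof:* For $i\le j$, set $F_{ij}=1+\|(G_{[i]}V_j)^+\|_F^2$, with $F_{0j}=1$. Let $X=G_{[i-1]}V_j$, and let $x^{\mathrm T}$ be the next row. Block inversion of the Gram matrix gives
$$
\frac{F_{ij}}{F_{i-1,j}}=1+\frac{\psi}{\varrho^2},\qquad \psi=\frac{1+\|(X^+)^{\mathrm T}x\|^2}{F_{i-1,j}},
$$
where $\varrho$ is the distance from $x$ to the row space of $X$. Conditionally on the earlier rows, $\varrho^2\sim\chi^2_h$ with $h=j-i+1$. The variable $\psi$ is independent of $\varrho$, and it is a convex combination of $1$ and squared standard normals.

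If $h\ge4$, convexity gives
$$
\mathbb E(1+\psi/\varrho^2)^{h/4}\le\mathbb E(1+\chi_2^2/\chi_h^2)^{h/4}=2,
$$
because $\chi_h^2/(\chi_h^2+\chi_2^2)$ has the $\operatorname{Beta}(h/2,1)$ law. If $h\le3$, concavity bounds the same expectation by $1+\mathbb E\varrho^{-h/2}<\infty$. In all cases, it is at most an absolute constant $C_2\ge2$.

Put $H_p=\sum_{h\le p}1/h\le2\ell$. For each row $i$, apply Hölder's inequality over $j\ge i$ with the weights $1/(hH_p)$. Iterating over the rows yields
$$
\mathbb E\prod_jF_{jj}^{1/(4H_p)}\le C_2^p .
$$
By Markov's inequality, $\sum_j\log F_{jj}\le8(1+\log C_2)p\ell$ except with probability $e^{-p}$. The claim follows with $c_0=8(1+\log C_2)$. ∎

**Theorem 4.** There is an absolute constant $p_0$ with the following property. If $m\ge p\ge p_0$ and $\kappa\ge p^3$, there is a probability distribution on $\mathcal P_\kappa$ under which every linear learning law learns $P$ with probability at most
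$$
2^{-\min\{p,\sqrt{p\log\kappa}\}/\log^{18}p}.
$$
In particular, the lower bound in (1) holds.

*Proof:* *Step i): The random plant.* Let $c_1=c_0+3$, and let $A_1,A_2,G$ be independent $p\times p$ Gaussian matrices. If $\log\kappa<100c_1\ell$, put $H=I$. Otherwise, put
$$
w=\Big\lceil\max\Big\{\ell^{11},\frac{2c_1p\ell}{\log\kappa}\Big\}\Big\rceil\le\frac p{24},\qquad \rho=p^{-c_1/w},\qquad H=\operatorname{diag}(\rho,\dots,\rho^p)\,G .
$$

By (F1), with probability at least $1/2$, all singular values of $A_1,A_2,G$ lie in $[1/(30\sqrt p),3\sqrt p]$. The singular values of $(A_1H)^{-1}A_2$ then lie in a deterministic interval. The ratio of its endpoints is at most $(90p)^2\le\kappa$ in the first case, and at most $(90p)^3\sqrt\kappa\le\kappa$ in the second. For a suitable deterministic $\delta>0$, the plant
$$
P=\big[\,\delta(A_1H)^{-1}A_2,\ 0\,\big]
$$
therefore belongs to $\mathcal P_\kappa$ with probability at least $1/2$.

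Fix a law, and take its path from Lemma 1. Let $\bar R$ be $\delta$ times the first $p$ rows of $R$. We may assume that $\begin{bmatrix}D\\ \bar R\end{bmatrix}$ always has full column rank, since otherwise no plant of the above form is admitted. Its range $L(t)$ runs from $\mathbb R^p\times\{0\}$ to $\{0\}\times\mathbb R^p$. If the law learns $P$, then
$$
\det\big([A_1,A_2]W(t)\big)\ne0\quad\forall t,\qquad W(t)=\begin{bmatrix}HD(t)\\ \bar R(t)\end{bmatrix}. \tag{16}
$$

When $H=I$, apply Lemma 6 to the endpoints. It bounds the probability of (16) by $6\ell\exp(-c\sqrt p/\ell^{12})$. This suffices, since $\sqrt{p\log\kappa}\le C\sqrt{p\ell}$ in that case. We now treat the second case.

*Step ii): Deterministic points on the path.* By the cosine–sine decomposition, $L(t)$ has an orthonormal basis
$$
(\cos\theta_i\,y_i,\ \sin\theta_i\,u_i),\qquad 0\le\theta_1\le\dots\le\theta_p\le\pi/2,
$$
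where $(y_i)$ and $(u_i)$ are orthonormal bases. Each $\theta_j(t)$ is continuous and runs from $0$ to $\pi/2$. Choose $t_j$ with $\tan\theta_j(t_j)=\rho^j$, and put $V_j=[y_1,\dots,y_j]$ at that point. These choices do not depend on $G$. They give two properties:

- (a) for each $y\in\operatorname{range}V_j$, some $(y,u)\in L(t_j)$ has $\|u\|\le\rho^j\|y\|$;
- (b) every $(y,u)\in L(t_j)$ has $\operatorname{dist}(y,\operatorname{range}V_j)\le\rho^{-j}\|u\|$.

Except with probability $2e^{-p}$, we have $\|G\|\le p$, and at least $p/2$ indices satisfy (15). Fix such a $G$, and call these indices *regular*.

*Step iii): Separation.* Let $j$ be regular. Let $Q_j$ project onto
$$
\operatorname{range}W(t_j)=\{(Hy,u):(y,u)\in L(t_j)\},
$$
and put $f_a=(\mathbf e_a,0)$.

Suppose that $a\le j-w$. Take $y=\rho^{-a}V_j(G_{[j]}V_j)^{-1}\mathbf e_a$, with $u$ as in (a). The first $j$ coordinates of $Hy$ agree with those of $\mathbf e_a$. The remaining coordinates have norm at most $\rho^jp\|y\|$. Hence
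$$
\|f_a-Q_jf_a\|\le2p^{c_0+1}\rho^w\le\tfrac14 .
$$

Suppose instead that $a\ge j+w$, and let $(Hy,u)$ be a unit vector in the range of $Q_j$. By (b), $y=V_jz+y'$ with $\|y'\|\le\rho^{-j}$. Also, $\|G_{[j]}y\|\le\rho^{-j}$. Thus (15) gives $\|z\|\le p^{c_0}(1+p)\rho^{-j}$, and so $\|y\|\le3p^{c_0+1}\rho^{-j}$. The $a$th coordinate of $Hy$ has magnitude at most $\rho^ap\|y\|$. Therefore
$$
\|Q_jf_a\|\le3p^{c_0+2}\rho^w\le\tfrac14 .
$$

For regular $j<j'$, each $a\in[j+w,j'-w]$ thus satisfies $\|(Q_{j'}-Q_j)f_a\|\ge1/2$. It follows that
$$
\|Q_{j'}-Q_j\|_F^2\ge(j'-j-2w)/4 .
$$
Greedily select $J\ge p/(12w)\ge2$ regular indices with gaps of at least $6w$. Their projectors satisfy the hypothesis of Lemma 6. Since $[A_1,A_2]$ is independent of $G$, the probability of (16) is at most
$$
2e^{-p}+6\ell\exp\Big(-\frac{cp}{\sqrt w\,\ell^{12}}\Big)
\le2e^{-p}+6\ell\exp\Big(-\frac{c\min\{p,\sqrt{p\log\kappa}\}}{\ell^{35/2}}\Big).
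$$
Conditioning on $P\in\mathcal P_\kappa$ at most doubles the probability, in either case of Step i). For large $p$, this gives the stated bound. A union bound over any covering collection of laws gives the lower bound in (1). ∎

**Remark 4.** In this range of $p$ and $\kappa$, Theorem 4 applies to every choice of constructed model, observer gain, and feedback gain in [1, Theorem 7]. Additional linear observer states cannot avoid it. The exponent $18$ and the threshold $p_0$ have not been optimized, and the lower bound is asymptotic in nature.

## VI. Applications and Verifications

### A. Applications to ILC

Consider the repetitive system
$$
x_k(t+1)=Ax_k(t)+Bu_k(t)+w_k(t),\qquad y_k(t)=Cx_k(t)+v_k(t), \tag{17}
$$
with $m$ inputs, $p$ outputs, and horizon $T$. In this subsection, $t$ is time and $A,B,C$ are the system matrices. Stacking $u_k(0),\dots,u_k(T-1)$ and $y_k(1),\dots,y_k(T)$ gives a plant of the form (2). Its matrix $\mathbf P$ is block lower triangular, with diagonal blocks $CB$ [1, Section VI]. Call a law *causal in time* if all its matrices $K_j$ are block lower triangular.

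**Corollary 1.** For the class of all systems (17) with $CB\in\mathcal P_\kappa$, the information needed to select a linear learning law that is causal in time satisfies (1), under the same restrictions on $p$ and $\kappa$. The bounds do not depend on $T$ or on the state dimension. The selected law can be made to satisfy (5) for any prescribed $r$, with constants depending on the system and on $T$.

*Proof:* Take the law (7) that Theorem 2 assigns to $CB$, and apply it separately at each time step. For $|z|\le1$,
$$
\det\big(I_T\otimes\mathsf D(z)+\mathbf P(I_T\otimes\mathsf R(z))\big)=\big[\det(\mathsf D(z)+CB\,\mathsf R(z))\big]^{T}\ne0 .
$$
The last part of the proof of Theorem 1 now applies.

Conversely, under a law that is causal in time, $u_k(0)$ depends only on earlier errors at time $1$. This loop is itself a linear learning law, and it must learn $CB$. Theorem 4 applies to it. ∎

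### B. Comparison With P-Type Learning

The square-root rate cannot be reached with a single learning gain.

**Proposition 1.** Let $m=p$ and $\kappa>1$. At least $2^{p/2}$ P-type laws are needed to cover $\mathcal P_\kappa$.

*Proof:* If the gain $K$ learns $P$, then $K$ is invertible, and all eigenvalues of $X=PK$ have positive real parts. Let $P$ be uniform on $\mathcal P_\kappa$ with respect to Lebesgue measure. The density of $X$ is invariant under left multiplication by orthogonal matrices.

Use real block Schur coordinates $X=QSQ^{\mathrm T}$. The diagonal blocks of $S$ correspond to real eigenvalues or conjugate pairs, ordered by decreasing modulus. For each pattern of block sizes, the Jacobian is proportional to
$$
\prod_{i<j}\ \prod_{\lambda\in\operatorname{spec}S_{ii}}\ \prod_{\mu\in\operatorname{spec}S_{jj}}|\lambda-\mu| .
$$
This is the product of the absolute determinants of the Sylvester maps $Z\mapsto ZS_{ii}-S_{jj}Z$; see [22].

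Now change the signs of any set of block rows of $S$. This preserves the ordering, the measure $dS$, and the density of $X$. If all eigenvalues had positive real parts, it does not decrease the Jacobian, because $|\lambda+\bar\mu|\ge|\lambda-\mu|$. There are at least $2^{p/2}$ sign choices, and their images are disjoint. Each gain therefore learns $P$ with probability at most $2^{-p/2}$. ∎

**Example.** Let $\mathcal P$ consist of the planar rotations $P_\theta$ with $|\theta|\le\theta_0$.

- If $\theta_0\ge\pi/2$, no P-type law learns the whole set, since it contains a matrix and its negative.
- If $\theta_0<\pi$, the path $D=(1-t)I$, $R=tI$ has determinant $|1-t+te^{\mathrm i\theta}|^2>0$. Theorem 1 gives one robustly $k$-superstable law for the whole set.
- If $\theta_0=\pi$, no linear learning law suffices. Otherwise, $D(t)+P_\theta R(t)$ would deform a constant loop of invertible matrices into the noncontractible loop $P_\theta R(1)$.

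## VII. Conclusions

For square plants of large order $p$ with singular values in $[1/\kappa,1]$, $\kappa\ge p^3$, iteration-invariant linear learning requires $\min\{p,\sqrt{p\log\kappa}\}$ bits of model information, up to logarithmic factors. Such learning therefore cannot be fully model-free. When $\kappa$ is polynomial in $p$, however, memory reduces the requirement from the order $p$ needed by P-type laws to about $\sqrt p$. Robust $k$-stability of any prescribed order needs no further information.

We have not removed the logarithmic gap, proved the lower bound for $\kappa<p^3$, or bounded the memory and convergence rate of the laws in Theorem 2.
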